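# Exchanging an Inlier and an Outlier Does Not Require Uniformization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Lan and Dinh state that, for any strictly positive density on a convex set of dimension at least two, a continuous bijection can exchange the densities of two interior points without changing the distribution. Their proof makes the distribution uniform and then applies a volume-preserving rotation. The uniformizing map it uses can be discontinuous, and the classical repair requires the homeomorphic measures theorem of Oxtoby and Ulam. We give a short, self-contained proof of the whole statement. It uses one kind of map, the additive coupling layer, and needs neither the uniformization nor the rotation. For continuous densities, we also give a closed-form solution in one paragraph.

## 1. Introduction

A learning system should be able to report that an input is unlike its training data. A common approach fits a density and flags the points where that density is low [1] or atypical [2]. Deep generative models can perform poorly at this task [3].

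Would an exact density model remove the difficulty? Le Lan and Dinh [4] argued that it would not, because the verdict depends on how the input is represented. The same dependence has since been studied in particle physics [5]. The main result of [4], its Proposition 2, says that even fixing the distribution of the representation does not help: an inlier and an outlier can still trade places.

The existing arguments first find coordinates in which the distribution is uniform, and then design an exchange that preserves volume. We reverse this order. We exchange the two points with no regard for the distribution, and then restore the distribution while holding those points still. Our contributions are the following:

- We describe in Section 3 a single explicit map that serves for both steps.
- We prove the result in Sections 4.1–4.3 for every strictly positive measurable density. The tools are Fubini's theorem, dominated convergence, the intermediate value theorem and a uniform limit. The limit follows a scheme of Oxtoby and Ulam [6], and we prove every step.
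- We show in Section 4.4 that, for a continuous density, one integral replaces both this limit and the $D$ conditional distribution functions used in [4].

## 2. Distribution-Preserving Exchanges

In this section, we state the result and review the two existing routes to it.

### 2.1. Exchanging Two Points: Problem Statement

Let $X$ have distribution $P$ and density $p$ on $\mathcal X\subseteq\mathbb R^D$. We write $\mathcal X^\circ$ for the interior of $\mathcal X$ and $f_*P$ for the distribution of $f(X)$.

**Theorem** ([4], Proposition 2). *Let $D\ge2$, let $\mathcal X$ be convex, and let $p$ be strictly positive on $\mathcal X$. For any $a,b\in\mathcal X^\circ$, there is a homeomorphism $f:\mathcal X\to\mathcal X$ such that*
$$f_*P=P,\qquad f(a)=b,\qquad f(b)=a.$$
*In particular, $f(X)$ has density $p_{f(X)}=p$, with $p_{f(X)}(f(a))=p(b)$ and $p_{f(X)}(f(b))=p(a)$.*

The last sentence is the conclusion stated in [4], where $a$ is an inlier and $b$ an outlier. No continuity of $p$ is assumed.

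### 2.2. Rearrangement Method

The proof in [4] follows Hyvärinen and Pajunen [7] in sending $P$ to the uniform distribution on a cube by the Knothe–Rosenblatt rearrangement, whose coordinates are successive conditional distribution functions. It stretches the cube until a suitable ball fits around the two points, rotates that ball by a radius-dependent angle, and then undoes the first two maps.

This requires the rearrangement to be continuous, which the hypotheses do not ensure. On $[0,1]^2$, let $p=3/2$ on the lower-left and upper-right quarters and $p=1/2$ elsewhere. Then $P(X_2\le \frac12\mid X_1=x_1)$ jumps from $3/4$ to $1/4$ at $x_1=1/2$.

### 2.3. Homeomorphic Measures Method

Oxtoby and Ulam [6] proved that a Borel probability measure on a cube is a homeomorphic image of the uniform one if it has no atoms, charges every nonempty open set and vanishes on the boundary. Goffman and Pedrick [8] gave an elementary proof; see also [9, Appendix 2]. One can apply this theorem to a box around $a$ and $b$, and then use the stretch and rotation of [4]. This is the simplest earlier route we know that covers the whole statement. For smooth densities, the result also follows from the multiple transitivity of volume-preserving diffeomorphisms [10].

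## 3. The Role of Coupling Layers

From now on $D\ge2$. A *box* is a product of $D$ compact intervals of positive length.

Single out one coordinate of $[0,1]^D$ and write its points as $(s,y)$, with $y\in[0,1]^{D-1}$. For a continuous real function $w$ on $[0,1]^{D-1}$ that vanishes on the boundary, define the *layer*
$$g_w(s,y)=\left(\frac{s\,e^{w(y)}}{1-s+s\,e^{w(y)}},\;y\right).$$
It adds $w(y)$ to $\operatorname{logit}s=\log\frac{s}{1-s}$. It is thus the additive coupling layer of Dinh, Krueger and Bengio [11], written in logit coordinates.

The map $g_w$ is continuous, has inverse $g_{-w}$, and fixes every boundary point of the cube. It is a diffeomorphism on each segment of constant $y$, so it preserves null sets by Fubini's theorem. We define the layers of any other box by rescaling, and extend them by the identity outside that box.

Call a finite Borel measure on a box $Q$ *admissible* if it has the same null sets as Lebesgue measure. If $\nu$ is admissible and $g$ is a finite composition of layers of boxes contained in $Q$, then $A\mapsto\nu(g(A))$ and $g_*\nu$ are admissible too.

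## 4. Leveraging the Intermediate Value Theorem

### 4.1. Moving One Wall

Cut a box into two halves, perpendicular to a coordinate axis. A layer can bend the wall between them until it divides the mass in any proportion we like.

**Lemma 1.** *Let $\nu$ be admissible on a box $B$, let $B'$ be a half of $B$, and let $S$ be a finite set. If $0<m<\nu(B)$, then some layer $g$ of $B$ fixes every point of $S$ and satisfies $\nu(g(B'))=m$.*

*Proof.* We may take $B=[0,1]^D$ and $B'=\{s\le1/2\}$. Let $Z$ consist of the boundary of $[0,1]^{D-1}$ and the $y$-components of the points of $S$, and put $w(y)=\operatorname{dist}(y,Z)$. For every real $t$, the layer $g_{tw}$ fixes every point of $S$, and
$$g_{tw}(B')=\Big\{(s,y)\in B:\ s\le \frac1{1+e^{-tw(y)}}\Big\}.$$
The graph bounding this set is null, so the $\nu$-mass of the set is continuous in $t$ by dominated convergence. Since $D\ge2$, we have $w>0$ almost everywhere. The mass therefore tends to $0$ as $t\to-\infty$ and to $\nu(B)$ as $t\to+\infty$, so it equals $m$ for some $t$. ∎

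### 4.2. Matching Two Distributions

Repeating this move matches two measures on finer and finer cells. As in [6], we alternate between the measures so that the cells shrink on both sides.

**Lemma 2.** *Let $\mu,\nu$ be admissible on a box $Q$ with $\mu(Q)=\nu(Q)$, and let $S\subset Q$ be finite. Some homeomorphism $h$ of $Q$ fixes every point of $\partial Q\cup S$ and satisfies $h_*\mu=\nu$.*

*Proof.* Let $\mathcal B_0=\{Q\}$, and obtain $\mathcal B_{n+1}$ by halving every box of $\mathcal B_n$, taking the $D$ directions in cyclic order. Starting from $u_0=v_0=\mathrm{id}$, we construct finite compositions of layers $u_n,v_n$ that fix $\partial Q\cup S$ pointwise and satisfy
$$\mu(u_n(B))=\nu(v_n(B))\qquad(B\in\mathcal B_n).\tag{1}$$

*One step.* We can hold either map unchanged and correct the other. Say $u_{n+1}=u_n$. For each $B\in\mathcal B_n$, choose one of its halves $B'\in\mathcal B_{n+1}$. By (1), the number $m=\mu(u_n(B'))$ lies strictly between $0$ and $\nu(v_n(B))$. Lemma 1, applied to the measure $A\mapsto\nu(v_n(A))$, gives a layer $g_B$ that fixes $S$ pointwise and has $\nu(v_n(g_B(B')))=m$.

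Put $v_{n+1}=v_n\circ g_B$ on each $B$. These definitions agree on overlaps because $g_B$ fixes $\partial B$. At level $n+1$, equation (1) holds for $B'$. It holds for the other half by subtraction, since the wall is null.

Whichever map is held, every layer used from level $n$ onward maps each box of $\mathcal B_n$ onto itself. Hence
$$u_k(B)=u_n(B),\qquad v_k(B)=v_n(B)\qquad(k\ge n,\ B\in\mathcal B_n).\tag{2}$$

*The schedule.* For $j=1,2,\dots$ in turn, hold $u$ until all cells $u_n(B)$, $B\in\mathcal B_n$, have diameter below $1/j$. Then hold $v$ until the same is true of all cells $v_n(B)$. Each phase ends, because the held map is uniformly continuous and the boxes shrink. By (2), the largest diameter on either side never increases. So the largest diameter $\delta_n$ among all the level-$n$ cells tends to $0$.

*The limit.* Put $h_n=v_n\circ u_n^{-1}$. By (2), $h_k$ maps $u_n(B)$ onto $v_n(B)$ for all $k\ge n$ and $B\in\mathcal B_n$. Consequently
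$$\|h_k-h_n\|_\infty\le\delta_n,\qquad\|h_k^{-1}-h_n^{-1}\|_\infty\le\delta_n .$$
Both sequences converge uniformly, so their limits are continuous and inverse to each other. Thus $h=\lim h_n$ is a homeomorphism of $Q$. It fixes $\partial Q\cup S$ pointwise and maps $u_n(B)$ into the closed set $v_n(B)$.

Let $\varphi$ be continuous on $Q$, with modulus of continuity $\omega$. On each side, the cells cover $Q$ and overlap only in null sets. By (1),
$$\Big|\int\varphi\circ h\,d\mu-\int\varphi\,d\nu\Big|
\le\sum_{B\in\mathcal B_n}\Big|\int_{u_n(B)}\varphi\circ h\,d\mu-\int_{v_n(B)}\varphi\,d\nu\Big|
\le\nu(Q)\,\omega(\delta_n).$$
Letting $n\to\infty$ gives $h_*\mu=\nu$. ∎

### 4.3. Canonical Distribution

It remains to exchange the two points. The exchange no longer has to preserve any measure, so we can do it one coordinate at a time.

*Proof of the Theorem.* Assume $a\ne b$. The segment $[a,b]$ lies in $\mathcal X^\circ$, so in suitable orthonormal coordinates it lies in the interior of a thin box $Q\subset\mathcal X^\circ$. After turning the box and its axes slightly, we may assume that $a$ and $b$ differ in every coordinate. Rescale so that $Q=[0,1]^D$.

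Single out a coordinate and write the two points as $(s,y)$ and $(s',y')$. Since $y$ and $y'$ are distinct interior points, we can choose a layer $g_w$ with
$$w(y)=-w(y')=\operatorname{logit}s'-\operatorname{logit}s .$$
It sends the two points to $(s',y)$ and $(s,y')$, which are again interior and differ in every coordinate. Doing this once for each coordinate gives a composition $T$ of $D$ layers with $T(a)=b$ and $T(b)=a$.

Apply Lemma 2 with $\nu=P|_Q$, $\mu=T_*\nu$ and $S=\{a,b\}$. The homeomorphism $f=h\circ T$ of $Q$ preserves $P|_Q$, exchanges $a$ and $b$, and fixes $\partial Q$ pointwise. Extend it by the identity to $\mathcal X$. ∎

Because the distribution is unchanged, so are the density threshold of [1] and the entropy used in [2]. Density scoring and the one-sample typicality test therefore give $f(a)$ the verdict they gave $b$, and $f(b)$ the verdict they gave $a$.

### 4.4. Closed Form for Continuous Densities

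When $p$ is continuous near $[a,b]$, no limit is needed. The following argument is independent of the lemmas. Its two maps come from [4]: the integral used there for arbitrary scoring, and the radius-dependent rotation. Our observation is that integrating in the direction of $b-a$ keeps the segment straight, which makes the Knothe–Rosenblatt rearrangement unnecessary.

*Proof of the Theorem for $p$ continuous near $[a,b]$.* Choose orthonormal coordinates $(s,y)$ with $a=0$ and $b$ on the $s$-axis. Take a thin box $Q\subset\mathcal X^\circ$ on which $p$ is continuous, with $[a,b]\subset Q^\circ$, and put
$$\Phi(s,y)=\Big(\int_0^sp(t,y)\,dt,\ y\Big).$$
This map is continuous and injective on the compact set $Q$, hence a homeomorphism onto its image. By substitution in $s$ and Fubini's theorem, it carries $P|_Q$ to Lebesgue measure on that image. The set $\Phi(Q^\circ)$ is the open region between two continuous graphs, and it contains the segment $[\Phi(a),\Phi(b)]$. It therefore contains a thin closed ellipsoid, centered at the midpoint of that segment, with the segment in its interior. Take affine coordinates $z$ in which this ellipsoid is the unit ball and the endpoints are $\pm re_1$, where $0<r<1$. Let $R$ rotate $(z_1,z_2)$ through the angle $\pi\max(1-|z|,0)/(1-r)$. This homeomorphism exchanges the endpoints and is the identity outside the ball. It turns each circle rigidly, so it preserves volume. Take $f=\Phi^{-1}\circ R\circ\Phi$ on $Q$, and the identity elsewhere. ∎

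## 5. Discussion and Limitations

The route of Section 2.3 has two stages, and our proof shortens the first and removes the second. The homeomorphic measures theorem allows singular measures, so its proofs must arrange that the cutting walls carry no mass. Layers preserve null sets, so here a fixed midpoint grid and one formula suffice. Holding $a$ and $b$ still only adds two points to the set $Z$ in Lemma 1. This eliminates the volume-preserving exchange, together with its linear stretch, hyperspherical coordinates and Jacobian.

We do not claim the lemmas as new results. Lemma 2 is a form of the Oxtoby–Ulam theorem, and the plan of bisecting and alternating is theirs [6]. Oxtoby and Prasad [12] keep a prescribed set fixed in their version for the Hilbert cube. Moving mass by maps that preserve null sets appears in [13], and [14, Section 5] has a smooth counterpart of Lemma 1. Our contribution is the shorter argument, in which the same layer moves the walls and exchanges the points.

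Unlike the argument in [4], our general proof contains a limit. This reflects what the full statement contains. If $p$ is arbitrary near $a$ and constant near $b$, then any $f$ as in the Theorem turns $p$ into a constant density on a small ball around $a$. Every complete proof thus establishes a local homeomorphic measures theorem for arbitrary positive densities. The same holds for the wording of [4], which only asks that density values be exchanged: after changing $p$ on a null set, we may assume that it takes the values $p(a)$ and $p(b)$ nowhere else.

The map $f$ need not be differentiable. Convexity was used only to find the box $Q$, and positivity of $p$ only inside it.

## 6. Broader Impact

The warning in [4] against treating a density value as an intrinsic measure of abnormality holds with no regularity assumption. In particular, it applies to histograms and other discontinuous positive densities. It is an existence result, and does not measure how often representations used in practice mislead a detector.

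## Appendix A. Arbitrary Scoring

Lemma 2 also gives the other proposition of [4], again without continuity of $p$. This is not used above.

**Proposition** ([4], Proposition 1). *Let $p$ be a strictly positive density on a convex set $\mathcal X\subseteq\mathbb R^D$, $D\ge1$. Let $\sigma$ be continuous on $\mathcal X$ and bounded below by a positive constant. There is a continuous bijection $f$ from $\mathcal X$ onto a subset of $\mathbb R^D$ such that $f(X)$ has density $\sigma\circ f^{-1}$.*

*Proof.* It suffices to find a continuous injection $f$ that carries the finite measure $\eta=(p/\sigma)\,dx$ to Lebesgue measure on $f(\mathcal X)$. For $D=1$, take $f(x)=\int_{x_0}^xp/\sigma$ with $x_0\in\mathcal X$, as in [4].

For $D\ge2$, translate so that $0\in\mathcal X^\circ$. The gauge $\kappa(x)=\inf\{t>0:x\in t\mathcal X\}$ is Lipschitz and positively homogeneous, with $\kappa\le1$ on $\mathcal X$ and $\mathcal X^\circ=\{\kappa<1\}$. The map
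$$\rho(x)=\frac{x}{1-\kappa(x)+\|x\|_\infty},\qquad\text{with inverse}\qquad z\mapsto\frac{z}{1+\kappa(z)-\|z\|_\infty},$$
is a continuous injection of $\mathcal X$ into $Q=[-1,1]^D$. It is locally bi-Lipschitz from $\mathcal X^\circ$ onto $Q^\circ$. Both boundaries are null, so $\rho_*\eta$ is admissible. Lemma 2 gives a homeomorphism $h$ carrying $\rho_*\eta$ to $c^D$ times Lebesgue measure on $Q$, where $(2c)^D=\eta(\mathcal X)$ and $c>0$. Take $f=c\,(h\circ\rho)$. ∎
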